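\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\bm{#1}}

\begin{document}

\title{A short proof of asymptotic normality for penalized spline
estimators in quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional quantile function can be estimated by $B$-splines with a
difference penalty. We give a short proof of the pointwise asymptotic
normality of this estimator, with the two bias terms and the variance
found by Yoshida (2012). The spline coefficients are measured in a maximum
norm weighted by the distance from the point of interest. In this norm
their growing number is harmless, and Chebyshev's inequality and a fixed
point argument suffice to linearize the estimator.
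\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), describes
the dependence of a response $Y$ on a predictor $X$ through the curves
$\eta_\tau$ determined by
\[
P(Y<\eta_\tau(x)\mid X=x)=\tau,\qquad \tau\in(0,1).
\]
A convenient nonparametric estimator of $\eta_\tau$ combines a $B$-spline
basis with the difference penalty of Eilers and Marx (1996). Its
distribution theory has to deal with two obstacles at once: the loss is not
differentiable, and the number of coefficients increases with the sample
size $n$.

The limiting distribution of this estimator was given by Yoshida (2012,
Theorem 1). His argument expands the criterion by the identity of Knight
(1998), and draws on estimates from Agarwal and Studden (1980), Claeskens
et al.\ (2009) and Kauermann et al.\ (2009). It then passes from the
criterion to its minimizer by the convexity argument of Pollard (1991).
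That argument concerns a fixed dimension, so the last step needs further
justification when the number $K_n$ of knots diverges.

Other work treats the growing dimension directly. For unpenalized splines,
local limit theory was studied by Portnoy (1997) and Zhao and Lian (2016).
Chao et al.\ (2017), Belloni et al.\ (2019) and Cattaneo et al.\ (2024)
obtained uniform Bahadur representations for unpenalized series estimators
by empirical process methods. Of these, Theorem 2.4 of Chao et al.\ is the
nearest to our problem; it requires $K_n^2(\log n)^6=o(n)$ and a
conditional density with bounded derivative. For penalized splines, rates
of convergence covering the quantile loss were derived by Kalogridis and
Van Aelst (2020) and Huang and Su (2021).

In this paper, we prove Yoshida's theorem by changing the norm. We divide
the $k$th standardized coefficient by a weight $w_k$, which is essentially
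the number of knots between the $k$th $B$-spline and the point $x$. The
coefficients that determine the estimate at $x$ have bounded weights, so
nothing is lost there. At the same time $\sum_k w_k^{-2}$ is bounded, so
Chebyshev's inequality can be summed over all the coefficients at no cost.
The proof then runs as it would for a fixed number of parameters. It needs
no preliminary consistency or rate result, no entropy bound or exponential
inequality, and no convergence of empirical Gram matrices.

Section 2 introduces the estimator and the properties of $B$-splines that
we use. Section 3 states the results and compares their hypotheses with the
original ones. Section 4 discusses the method and its sources, and the
Appendix contains the proofs.

\section{Penalized spline quantile estimator}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$X\in[0,1]$. Fix $\tau\in(0,1)$ and integers $p\geq0$ and $1\leq m\leq p+1$.
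We write $K=K_n$ and $\kappa_k=k/K$, and call $J_j=(\kappa_{j-1},\kappa_j]$,
$j=1,\dots,K$, the cells. For $k\in\mathbb Z$, let $B_k$ be the $B$-spline
of degree $p$ with knots $\kappa_{k-1},\dots,\kappa_{k+p}$, taken to be
left-continuous if $p=0$. Put $\vec B(u)=(B_{-p+1}(u)\ \cdots\ B_K(u))^T$,
and let $D_m$ be the $(K+p-m)\times(K+p)$ matrix that takes $m$th
differences.

With $\rho_\tau(t)=t\{\tau-I(t<0)\}$ and $\lambda_n\geq0$, the estimator is
$\hat\eta_\tau(x)=\vec B(x)^T\hat{\vec b}$, where $\hat{\vec b}$ minimizes
\begin{equation}\label{crit}
\sum_{i=1}^n\rho_\tau\bigl(Y_i-\vec B(X_i)^T\vec b\bigr)
+\frac{\lambda_n}{2}\vec b^TD_m^TD_m\vec b
\end{equation}
over $\vec b\in\mathbb R^{K+p}$. Any measurable choice of minimizer is
allowed.

We use three textbook properties of $B$-splines with equidistant knots (see
de Boor (2001)).
\begin{itemize}
\item[(B1)] The $B_k$ are nonnegative translates of one another, $B_k$
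vanishes outside $[\kappa_{k-1},\kappa_{k+p}]$,
$\sum_{k\in\mathbb Z}B_k=1$ and $\int_{\mathbb R}B_k=1/K$.
\item[(B2)] Only $B_{j-p},\dots,B_j$ are nonzero on $J_j$, and there they
form a basis of the polynomials of degree at most $p$.
\item[(B3)] Each polynomial of degree less than $m$ equals $\vec B^T\vec v$
on $(0,1)$ for some $\vec v$ with $D_m\vec v=\vec 0$.
\end{itemize}
When $J_j$ is rescaled to the unit interval, the basis in (B2) no longer
depends on $j$ or $K$. Since all norms on $\mathbb R^{p+1}$ are equivalent,
\begin{equation}\label{stab}
K\int_{J_j}\{\vec B(u)^T\vec v\}^2du\asymp\sum_{k=j-p}^jv_k^2 .
\end{equation}
Here and below, $\asymp$ means that each side is at most a constant
multiple of the other.

\section{Asymptotic theory}

Fix $x\in(0,1)$. Let $Q$ be the distribution of $X$, let $f(y|u)$ be the
conditional density of $Y$ given $X=u$, and put
$f_\tau(u)=f(\eta_\tau(u)|u)$.

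\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $Q$ has a density $q$. Both $q$ and $f_\tau$ are bounded away from
zero and infinity on $[0,1]$, and are continuous at $x$.
\item $\sup_{u\in[0,1]}|f(\eta_\tau(u)+t|u)-f_\tau(u)|\to0$ as $t\to0$.
\item $\eta_\tau\in C^{p+1}[0,1]$.
\item $K=o(n^{1/2})$ and $n=O(K^{2p+3})$.
\item $\lambda_n=O(n/K)$ and $\lambda_n=O(K^m\sqrt{n/K})$.
\end{enumerate}

Let $\beta$ be the function of period one that agrees with the Bernoulli
polynomial ${\rm Br}_{p+1}$ on $(0,1]$; recall that $\int_0^1\beta=0$. The
approximation bias is
\[
b_\tau^a(u)=-\frac{\eta_\tau^{(p+1)}(u)}{(p+1)!\,K^{p+1}}\,\beta(Ku).
\]
As in Yoshida (2012), the results are stated in terms of a nonrandom spline
$\eta_\tau^*=\vec B^T\vec b^*$ such that
\begin{equation}\label{app}
\sup_{0<u<1}|\eta_\tau^*(u)-\eta_\tau(u)-b_\tau^a(u)|=o(K^{-(p+1)}).
\end{equation}
Such splines exist for every function in $C^{p+1}[0,1]$ (Barrow and Smith
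(1978); see also Zhou et al.\ (1998)), and any choice will do. Define
\[
G=\int\vec B\vec B^TdQ,\qquad G(\tau)=\int f_\tau\vec B\vec B^TdQ,\qquad
H=G(\tau)+\frac{\lambda_n}{n}D_m^TD_m .
\]
The penalty bias and the variance factor are
\[
b_\tau^\lambda(x)=-\frac{\lambda_n}{n}\vec B(x)^TH^{-1}D_m^TD_m\vec b^*,
\qquad
\Phi_{\tau,n}(x)=\frac{\tau(1-\tau)}{K}\vec B(x)^TH^{-1}GH^{-1}\vec B(x).
\]
We first center the estimator at $\eta_\tau^*$.

\begin{proposition}\label{para}
Under Assumptions 1--5, we have $b_\tau^\lambda(x)=O(\sqrt{K/n})$,
$\Phi_{\tau,n}(x)\asymp1$ and
\[
\sqrt{\frac{n}{K\,\Phi_{\tau,n}(x)}}\,
\{\hat\eta_\tau(x)-\eta_\tau^*(x)-b_\tau^\lambda(x)\}
\stackrel{D}{\longrightarrow}\mathcal N(0,1).
\]
\end{proposition}

Adding the approximation bias gives the main result. Its second assertion
is Theorem 1 of Yoshida (2012).

\begin{theorem}\label{clt}
Under Assumptions 1--5,
\begin{equation}\label{std}
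\sqrt{\frac{n}{K\,\Phi_{\tau,n}(x)}}\,
\{\hat\eta_\tau(x)-\eta_\tau(x)-b_\tau^a(x)-b_\tau^\lambda(x)\}
\stackrel{D}{\longrightarrow}\mathcal N(0,1).
\end{equation}
In particular, let Assumptions 1--3 hold, let $K\asymp n^{1/(2p+3)}$, and
let $\lambda_n=O(n^\nu)$ with $\nu\leq(p+m+1)/(2p+3)$. Then
$b_\tau^\lambda(x)=O(n^{-(p+1)/(2p+3)})$ and, whenever
$\Phi_\tau(x)=\lim_n\Phi_{\tau,n}(x)$ exists,
\begin{equation}\label{orig}
\sqrt{\frac nK}\,
\{\hat\eta_\tau(x)-\eta_\tau(x)-b_\tau^a(x)-b_\tau^\lambda(x)\}
\stackrel{D}{\longrightarrow}\mathcal N(0,\Phi_\tau(x)).
\end{equation}
\end{theorem}

\noindent{\bf Remark 1}\quad
The whole original range of $p$, $m$ and $\nu$ is covered, including $p=0$,
$m=p+1$ and the largest $\nu$. Yoshida's moment condition holds
automatically, and his eigenvalue condition on $\lambda_n$ is not needed.
The form (\ref{std}) also allows any larger number of knots with
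$K=o(n^{1/2})$. Unlike the original statement, it does not presuppose that
$\Phi_{\tau,n}(x)$ converges.

\medskip
\noindent{\bf Remark 2}\quad
Assumptions 1 and 2 are not listed by Yoshida (2012). They spell out the
regularity on which his proofs rely: the bounds on $q$ and $f_\tau$ enter
his Lemma 1, and continuity enters the expansions in his Lemmas 2 and 3.
Conditions of this kind cannot be dispensed with, since even a sample median
can have a nonnormal limit when the density jumps or vanishes (Knight
(1998)). We require no derivative or rate of continuity of $q$ or $f$.

\medskip
\noindent{\bf Remark 3}\quad
The original condition on the knots is written $K=O(n^{1/(2p+3)})$. It has
to be read as an exact order, as it is in the original proof, which uses
$\sqrt{n/K}\,K^{-(p+1)}=O(1)$. Indeed, (\ref{orig}) is false without a lower
bound on $K$. Take $p=0$, $\tau=1/2$ and $Y=X^2+\varepsilon$, where $X$ and
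$\varepsilon$ are independent and uniform on $[0,1]$ and $[-2,2]$. Let
$K\to\infty$ with $K=o(n^{1/5})$, and let $\lambda_n$ be zero or tend to
zero sufficiently fast. With probability tending to one,
$\hat\eta_\tau(x)$ is a sample median of the responses in the cell
containing $x$. If that cell has midpoint $c$, then
\[
\hat\eta_\tau(x)=c^2+\frac1{12K^2}+O_P(\sqrt{K/n}),\qquad
\eta_\tau(x)+b_\tau^a(x)=c^2-(x-c)^2 .
\]
Hence the left side of (\ref{orig}) tends to infinity in probability.

\section{Discussion}

The proof has three parts. Lemma \ref{det} bounds the deterministic
quantities. Lemma \ref{lin} shows, from one mean and one variance
calculation, that the subgradients of the criterion are nearly affine on
balls of the weighted norm. Lemma \ref{fix} places every minimizer near the
zero of that affine map. The weights also simplify the bias calculation.
Only the $B$-splines near $x$ need to be examined, and these are exactly
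orthogonal to $\beta(K\,\cdot)$. The $B$-splines cut off by the ends of
$[0,1]$ need not be, but their contribution disappears on division by the
weights.

The individual devices have a history. Passing from a grid to a continuum by
monotonicity is the Glivenko--Cantelli argument, which Jure\v ckov\'a (1969)
used to prove asymptotic linearity. Aitchison and Silvey (1958) located
estimators by a fixed point theorem, and Ravikumar et al.\ (2011) and van de
Geer (2014, Section 6) did so in non-Euclidean norms. Lemma \ref{fix} is a
subgradient version of this idea, and takes the place of the lemma on
nearness of minimizers in Hjort and Pollard (1993). Approximating the
inverse of a band matrix by polynomials in the matrix is the method of Demko
et al.\ (1984). The orthogonality just mentioned underlies the bias formulas
of Barrow and Smith (1978), Agarwal and Studden (1980) and Zhou et al.\
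(1998). Maximum norms weighted by the distance from a point are familiar in
finite element analysis (Schatz (1998)). What we add is the choice of
weights with square-summable reciprocals, which reduces all the stochastic
estimates to second moments.

The argument is adapted to a single point $x$ and a single level $\tau$. It
does not give the uniform representations or the remainder rates of the
empirical process treatments cited in Section 1. Nor does it cover heavy
penalties with $\lambda_nK/n\to\infty$, which lie outside the original
theorem. There the weights would have to be scaled to the effective
bandwidth of the estimator.

\section*{Appendix}

We write $N=n/K$. Constants $C$ may change from line to line, but do not
depend on $n$, on the index $k\in\{-p+1,\dots,K\}$, or on $u\in(0,1)$.
Inequalities between vectors are componentwise. Define
\[
w_k=\min\{1+|k-Kx|,\ \sqrt K\},\qquad
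\|\vec v\|=\max_k\frac{|v_k|}{w_k},
\]
and let $\vec w=(w_k)_k$. The weights satisfy
\begin{equation}\label{w}
1\leq w_l\leq(1+|k-l|)\,w_k,\qquad \sum_kw_k^{-2}\leq C,\qquad
\max_k\frac{w_k}{\sqrt N}\leq\frac K{\sqrt n}\to0 .
\end{equation}
The first property follows from $|w_l-w_k|\leq|k-l|$, and the second from
$w_k^{-2}\leq(1+|k-Kx|)^{-2}+K^{-1}$. If $B_k(u)\neq0$, then
$\vec B(u)^T\vec v$ is an average of entries $v_l$ with $|l-k|\leq p$.
Moreover, $w_k\leq p+2$ if $B_k(x)\neq0$. Therefore
\begin{equation}\label{eval}
|\vec B(u)^T\vec v|\leq(p+1)w_k\|\vec v\|\ \ \text{if }B_k(u)\neq0,
\qquad |\vec B(x)^T\vec v|\leq C\|\vec v\|.
\end{equation}

Let $r=\eta_\tau^*-\eta_\tau$. Assumption 4 gives $\sqrt N=O(K^{p+1})$, so
$\sqrt N\sup|r|\leq C$ by (\ref{app}). Finally, put
\[
\Gamma=KG(\tau),\qquad A=KH=\Gamma+\frac{\lambda_n}ND_m^TD_m,
\]
\[
\vec d=\frac{\lambda_n}{\sqrt N}D_m^TD_m\vec b^*,\qquad
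\vec e=K\sqrt N\int\vec B\,rf_\tau\,dQ .
\]

\begin{lemma}\label{det}
Under Assumptions 1--5, the following hold.
\begin{itemize}
\item[\rm(a)] The eigenvalues of $KG$ and $A$ lie in a fixed interval
$[a_0,a_1]\subset(0,\infty)$, and $\|A^{-1}\vec v\|\leq C\|\vec v\|$ for all
$\vec v$.
\item[\rm(b)] $\|\vec d\|\leq C$.
\item[\rm(c)] $\|\vec e\|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{det}]
(a) Summing (\ref{stab}) over the cells and using Assumption 1 gives the
eigenvalue bounds for $KG$ and $\Gamma$. They extend to $A$, because
$\lambda_n/N\leq C$ and the eigenvalues of $D_m^TD_m$ lie in $[0,4^m]$.
Thus $R={\rm Id}-A/a_1$ has spectral norm at most $\alpha=1-a_0/a_1<1$, and
$R_{kl}=0$ for $|k-l|>p+1$. The entries of $R^j$ are therefore bounded by
$\alpha^j$ and vanish for $|k-l|>j(p+1)$. By (\ref{w}),
$\|R^j\vec v\|\leq C(1+j)^2\alpha^j\|\vec v\|$. Now sum the series
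$A^{-1}=a_1^{-1}\sum_{j\geq0}R^j$.

(b) An entry of $D_m\vec b^*$ involves $m+1\leq p+2$ consecutive
coefficients, so their indices lie in $\{j-p,\dots,j+1\}$ for some
$1\leq j<K$. By (B3), write the Taylor polynomial of $\eta_\tau$ of degree
$m-1$ at $\kappa_j$ as $\vec B^T\vec v$, with $D_m\vec v=\vec0$. On
$J_j\cup J_{j+1}$ we have
$|\vec B^T(\vec b^*-\vec v)|\leq|r|+|\eta_\tau-\vec B^T\vec v|\leq CK^{-m}$.
By (\ref{stab}), the chosen entry of $D_m\vec b^*=D_m(\vec b^*-\vec v)$ is
bounded by $CK^{-m}$. Hence $|d_k|\leq C\lambda_nN^{-1/2}K^{-m}\leq C$.

(c) Fix $L>1$. Since $|e_k|\leq C$, the indices with $|k-Kx|>L$ satisfy
$|e_k|/w_k\leq C/L$ for large $n$. For the other indices, the support of
$B_k$ shrinks to $x$ and eventually lies in $(0,1)$. Uniformly on these
supports, (\ref{app}) and continuity at $x$ give
$K^{p+1}r(u)f_\tau(u)q(u)=c_x\beta(Ku)+o(1)$ for a constant $c_x$. By
periodicity and (B1),
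\[
\int_{\mathbb R}B_k(u)\beta(Ku)\,du
=\int_0^{1/K}\sum_{l\in\mathbb Z}B_l(u)\beta(Ku)\,du
=\frac1K\int_0^1\beta=0 .
\]
So $e_k=o(\sqrt NK^{-(p+1)})=o(1)$ uniformly over these indices. Thus
$\limsup_n\|\vec e\|\leq C/L$, and $L$ is arbitrary.
\end{proof}

Let $U_n(\vec\delta)$ be the criterion (\ref{crit}) at
$\vec b=\vec b^*+\vec\delta/\sqrt N$. It is convex, and we denote its set of
subgradients by $\partial U_n(\vec\delta)$. With
$\varepsilon_i=Y_i-\eta_\tau(X_i)$, put
\[
\vec W=\frac1{\sqrt N}\sum_{i=1}^n\vec B(X_i)\{\tau-I(\varepsilon_i\leq0)\},
\qquad \vec\delta_0=A^{-1}(\vec W-\vec d).
\]

\begin{lemma}\label{lin}
Under Assumptions 1--5, for each fixed $M>0$,
\[
\Delta_n(M)=\sup\bigl\{\|\vec g-A(\vec\delta-\vec\delta_0)\|:\
\|\vec\delta\|\leq M,\ \vec g\in\partial U_n(\vec\delta)\bigr\}
\stackrel{P}{\longrightarrow}0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lin}]
The $i$th residual is $\varepsilon_i-t_{\vec\delta}(X_i)$, where
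$t_{\vec\delta}=r+\vec B^T\vec\delta/\sqrt N$. Taking subgradients term by
term, each $\vec g\in\partial U_n(\vec\delta)$ has the form
$\vec g=\vec s-\vec W+\vec d+(A-\Gamma)\vec\delta$, where
\[
\vec s=\frac1{\sqrt N}\sum_{i=1}^n\vec B(X_i)
\{\theta_i-I(\varepsilon_i\leq0)\},\qquad
I(\varepsilon_i<t_{\vec\delta}(X_i))\leq\theta_i\leq
I(\varepsilon_i\leq t_{\vec\delta}(X_i)).
\]
The vector to be bounded is thus
$\vec g-A(\vec\delta-\vec\delta_0)=\vec s-\Gamma\vec\delta$. Let
$\vec S(\vec\delta)$ be the value of $\vec s$ when every $\theta_i$ equals
its upper bound.

First take a nonrandom $\vec\gamma$ with $\|\vec\gamma\|\leq M+1$. Where
$B_k(u)\neq0$, (\ref{eval}) and (\ref{w}) give
$|t_{\vec\gamma}(u)|\leq Cw_k/\sqrt N=o(1)$. By Assumption 2,
\[
\pi(u):=P(\varepsilon_1\leq t_{\vec\gamma}(u)\mid X_1=u)-\tau
=f_\tau(u)t_{\vec\gamma}(u)+o(w_k/\sqrt N)
\]
for these $u$. Since $K\int B_k\,dQ\leq C$, it follows that, uniformly in
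$k$ and $\vec\gamma$,
\begin{align*}
E[S_k(\vec\gamma)]&=K\sqrt N\int B_k\pi\,dQ
=(\Gamma\vec\gamma)_k+e_k+o(w_k)=(\Gamma\vec\gamma)_k+o(w_k),\\
{\rm Var}[S_k(\vec\gamma)]&\leq K\int B_k^2|\pi|\,dQ=o(1).
\end{align*}
The last equality in the first line is Lemma \ref{det}(c).

Next fix $h\in(0,1)$. Let $\mathcal G$ be the grid of vectors $\vec\gamma$
with $\|\vec\gamma\|\leq M+1$ and $\gamma_l\in hw_l\mathbb Z$ for all $l$.
The variable $S_k(\vec\gamma)-(\Gamma\vec\gamma)_k$ depends on $\vec\gamma$
only through the $\gamma_l$ with $|l-k|\leq p$. For each $k$, the grid
therefore produces at most $L_h=\{1+2(M+1)/h\}^{2p+1}$ different variables,
a number free of $n$. For large $n$, their means are bounded by $hw_k$, and
Chebyshev's inequality and (\ref{w}) yield
\begin{equation}\label{grid}
P\Bigl(\max_{\vec\gamma\in\mathcal G}
\|\vec S(\vec\gamma)-\Gamma\vec\gamma\|>2h\Bigr)
\leq o(1)\,\frac{L_h}{h^2}\sum_kw_k^{-2}\to0 .
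\end{equation}

Finally, given $\|\vec\delta\|\leq M$, choose $\vec\gamma$ and
$\vec\gamma'=\vec\gamma+h\vec w$ in $\mathcal G$ with
$\vec\gamma<\vec\delta\leq\vec\gamma'$. By (B1),
$t_{\vec\gamma}<t_{\vec\delta}\leq t_{\vec\gamma'}$, and so
$\vec S(\vec\gamma)\leq\vec s\leq\vec S(\vec\gamma')$ for every choice of
the $\theta_i$. As $\Gamma$ has nonnegative entries,
\[
\vec S(\vec\gamma)-\Gamma\vec\gamma-h\Gamma\vec w
\ \leq\ \vec s-\Gamma\vec\delta\ \leq\
\vec S(\vec\gamma')-\Gamma\vec\gamma'+h\Gamma\vec w .
\]
We have $\|\Gamma\vec w\|\leq C$ by (\ref{eval}). Hence (\ref{grid}) gives
$P(\Delta_n(M)>(2+C)h)\to0$, where $h$ is arbitrary and $C$ does not depend
on $h$.
\end{proof}

The last lemma is deterministic, and holds for any norm in any finite
dimension.

\begin{lemma}\label{fix}
Let $U:\mathbb R^{K+p}\to\mathbb R$ be convex, let $A$ be invertible, and
let $\mathcal C=\{\vec\delta:\|\vec\delta-\vec\delta_0\|\leq\zeta\}$ with
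$\zeta>0$. Suppose that
\[
\|\vec\delta-\vec\delta_0-A^{-1}\vec g\|<\zeta\qquad
\text{for all }\vec\delta\in\mathcal C,\ \vec g\in\partial U(\vec\delta).
\]
Then $U$ attains its minimum, and all its minimizers lie in $\mathcal C$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{fix}]
By hypothesis, $F(\vec\delta)=\vec\delta-A^{-1}\partial U(\vec\delta)$ maps
points of the compact convex set $\mathcal C$ to subsets of $\mathcal C$.
Like $\partial U$, it has nonempty convex values and a closed graph
(Rockafellar (1970), Theorems 23.4 and 24.4). The theorem of Kakutani (1941)
states that any such map has a point $\vec\delta\in F(\vec\delta)$. There
$\vec0\in\partial U(\vec\delta)$, so $\mathcal C$ contains a minimizer. The
hypothesis with $\vec g=\vec0$ shows that no minimizer lies on the boundary
of $\mathcal C$. Since the minimizers form a convex set, none lies outside
$\mathcal C$.
\end{proof}

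\begin{proof}[Proof of Proposition \ref{para}]
The vector $\vec W$ has mean zero and covariance matrix $\tau(1-\tau)KG$.
Thus $E\|\vec W\|^2\leq\sum_kw_k^{-2}E[W_k^2]\leq C$, and Lemma \ref{det}
gives $E\|\vec\delta_0\|^2\leq C$.

Fix $\zeta,M>0$. By Lemma \ref{det}(a), the hypothesis of Lemma \ref{fix}
holds for $U_n$ whenever $\|\vec\delta_0\|\leq M$ and
$C\Delta_n(M+\zeta)<\zeta$. By Lemma \ref{lin}, the minimizer
$\hat{\vec\delta}=\sqrt N(\hat{\vec b}-\vec b^*)$ therefore satisfies
$\limsup_nP(\|\hat{\vec\delta}-\vec\delta_0\|>\zeta)\leq C/M^2$. Letting
$M\to\infty$, we get $\|\hat{\vec\delta}-\vec\delta_0\|=o_P(1)$.

Now $\sqrt Nb_\tau^\lambda(x)=-\vec B(x)^TA^{-1}\vec d$, which is bounded by
(\ref{eval}) and Lemma \ref{det}. Applying (\ref{eval}) to
$\hat{\vec\delta}-\vec\delta_0$, we obtain
\[
\sqrt N\{\hat\eta_\tau(x)-\eta_\tau^*(x)-b_\tau^\lambda(x)\}
=\vec B(x)^TA^{-1}\vec W+o_P(1).
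\]
The leading term has variance
\[
\tau(1-\tau)\vec B(x)^TA^{-1}(KG)A^{-1}\vec B(x)=\Phi_{\tau,n}(x).
\]
By (B1) and (B2), $1/(p+1)\leq\vec B(u)^T\vec B(u)\leq1$. The eigenvalue
bounds of Lemma \ref{det}(a) then show that $\Phi_{\tau,n}(x)\asymp1$, and
that the leading term is a sum of $n$ independent centered variables, each
bounded by $1/(a_0\sqrt N)\to0$. Lindeberg's central limit theorem finishes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
By (\ref{app}) and $\sqrt N=O(K^{p+1})$, we have
$\sqrt N\{\eta_\tau^*(x)-\eta_\tau(x)-b_\tau^a(x)\}\to0$. So (\ref{std})
follows from Proposition \ref{para}. Under the conditions of the second
assertion, $N\asymp K^{2p+2}$ and $\lambda_n=O(K^{p+m+1})$ with $m\leq p+1$.
Assumptions 4 and 5 therefore hold. Proposition \ref{para} gives the order
of $b_\tau^\lambda(x)$, and (\ref{orig}) follows from (\ref{std}) by
Slutsky's lemma.
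\end{proof}

\end{document}
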